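# Optimal Unified Acceleration for Convex and Uniformly Convex Objective Functions: From a Single-Loop Method to a Matching Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim and Yang (2023) gave accelerated methods of every order $p\ge2$ whose guarantees pass continuously from convex to uniformly convex objective functions. With stepsize $s$ and convexity parameter $\mu\ge0$, their error after $k$ iterations is $O(\min\{k^{-p},e^{-c(\mu s)^{1/p}k}\})$. We determine the optimal form of this theorem. Let $\nu=(3p-2)/2$. We first propose a single-loop method with error $O(k^{-\nu}e^{-c(\mu s)^{1/\nu}k})$. It needs no restart, line search, horizon or distance bound, and a growth condition can replace uniform convexity. We then prove a lower bound of the same form for all deterministic and randomized methods with a local oracle, even when the distance-generating function is known. For $p\ge3$, this settles the complexity when the orders of uniform convexity and smoothness coincide, a case that earlier lower bounds excluded. The main tool is a smooth uniformly convex function that is degenerate at many scales along a product of spheres. Finally, we show that the exponents of Kim and Yang cannot be improved if arbitrary norms are allowed.

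**Keywords:** Convex optimization, Nesterov acceleration, tensor methods, oracle complexity

## 1 Introduction

This paper concerns the unconstrained problem
$$\min_{x\in\mathbb R^n} f(x),$$
where $f$ is convex and attains its minimum value $f^*$ at a point $x^*$. Fix an integer $p\ge2$ and suppose that $\nabla^{p-1}f$ is $\frac{(p-1)!}{s}$-Lipschitz in the Euclidean norm. The case $p=2$ is the setting of gradient methods, and $p=3$ is that of the cubic Newton method. Throughout,
$$\nu=\frac{3p-2}{2},$$
and $c,C$ denote positive constants that depend only on $p$ and may change from line to line.

**Unified acceleration.** Let $h$ be $1$-uniformly convex of order $p$, and let $f-\mu h$ be convex for some $\mu\ge0$. Kim and Yang (2023) constructed a momentum method, continuous in $\mu$ and free of restarts, whose iterates satisfy
$$f(x_k)-f^*\le \frac Cs\,\min\Big\{k^{-p},\ e^{-c(\mu s)^{1/p}k}\Big\}\,D_h(x^*,x_0).\tag{1}$$
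Here $D_h$ is the Bregman divergence. For $p=2$, this is the order of convergence of their unified Nesterov method. For general $p$, it is the guarantee of their unified accelerated tensor method. We ask for the best theorem of this kind.

### 1.1 Gaps between upper and lower bounds

For $p=2$ the question is closed. Drori (2026) determined the exact deterministic minimax error for smooth strongly convex functions, following Taylor and Drori (2023). Two gaps remain for $p\ge3$.

When $\mu=0$, the optimal error is of order $k^{-\nu}$, and $\nu>p$. Restarting an optimal convex method gives a linear rate governed by $(\mu s)^{1/\nu}$, but removing restarts was one purpose of (1).

> **Gap I.** The unified, restart-free rate is polynomially slower than the rate of restarted methods.

The restarted methods need $O((\mu s)^{-1/\nu}\log(1/\varepsilon))$ steps to reach accuracy $\varepsilon$. It is not evident that this product is necessary. Under strong convexity, for example, higher-order methods pay for conditioning only once and then converge superlinearly. The lower bounds of Bai and Bullins (2025) treat uniform convexity of order larger or smaller than $p$. Order exactly $p$ is the setting of (1).

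> **Gap II.** To our knowledge, no matching lower bound is available in the setting of (1) when $\mu>0$ and $p\ge3$.

### 1.2 Contributions

We close both gaps by showing that, for $\mu s\le c$, the minimax error under the assumptions of (1) is
$$\frac{\Theta(1)}{s\,k^{\nu}}\,\exp\!\big(-\Theta(1)\,(\mu s)^{1/\nu}k\big)\,D_h(x^*,x_0).\tag{2}$$

- We propose a single-loop method that attains (2) at every iteration (Section 3). Its momentum coefficients are predetermined hyperbolic functions, continuous in $\mu$. Each iteration takes one tensor step.
- We prove the lower bound in (2) for randomized methods that know $h$ and may use any local information about $f$ (Section 4). No logarithmic factor is lost, including at $\mu=0$.
- We show that the exponent $p$ in (1) cannot be improved in a suitable non-Euclidean norm (Section 5).

| Result | Error for $\mu=0$ | Iterations per digit for $\mu>0$ | Restarts |
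|---|---|---|---|
| Kim and Yang (2023) | $O(k^{-p})$ | $O((\mu s)^{-1/p})$ | no |
| Restarted optimal convex methods | $O(k^{-\nu})$ | $O((\mu s)^{-1/\nu})$ | yes |
| Corollary 3 | $O(k^{-\nu})$ | $O((\mu s)^{-1/\nu})$ | no |
| Theorem 6 | $\Omega(k^{-\nu})$ | $\Omega((\mu s)^{-1/\nu})$ | allowed |

*Table 1: Upper and lower bounds in the Euclidean norm.*

**Scope of the improvement.** The order of our upper bound can also be reached by restarting known methods. The new results are that one unified loop attains it and that no method does better. For $p=2$, (2) is classical and we claim no better rate. We do not identify the constants in (2).

### 1.3 Related work

Nesterov (2008), Baes (2009) and Wibisono et al. (2016) developed higher-order methods with rate $k^{-p}$. Monteiro and Svaiter (2013) obtained the rate $k^{-\nu}$ for $p=3$ using a line search. Their scheme was extended to all orders by Gasnikov et al. (2019), among others, who also analyzed restarts under uniform convexity. Marques Alves (2022) studied variants for strongly convex functions.

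Kovalev and Gasnikov (2022) and Carmon et al. (2022) removed the logarithmic cost of the line search. Our method is closest to the latter work, from which we take the idea of guessing the effective stepsize and damping the update when the guess is too large.

Arjevani et al. (2019) proved deterministic lower bounds for convex functions at every order, and for strongly convex functions at $p=3$. Bai and Bullins (2025) treated the two unequal-order cases mentioned above. Garg et al. (2021) proved randomized lower bounds for convex functions up to logarithms, and Contreras et al. (2024) studied non-Euclidean norms.

Our chain of $p$-th powers follows Arjevani et al. (2019). Hiding its links with flat regions and random directions follows Woodworth and Srebro (2017). The new ingredient is the distance-generating function of Section 4.1.

## 2 Preliminaries

### 2.1 Convex analysis

The norm $\|\cdot\|$ is Euclidean, and multilinear forms carry the induced operator norm. We write $D_h(y,x)=h(y)-h(x)-\langle\nabla h(x),y-x\rangle$. The assumptions behind (1) are the following.

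- **(A1)** $f$ is convex, has a minimizer, and $\nabla^{p-1}f$ is $\frac{(p-1)!}{s}$-Lipschitz.
- **(A2)** $h$ is differentiable and $D_h(y,x)\ge\frac1p\|y-x\|^p$ for all $x,y$.
- **(A3)** $f-\mu h$ is convex.

Let $\operatorname{dist}(x)$ be the distance from $x$ to the set of minimizers. Assumptions (A1)–(A3) imply
$$f(x)-f^*\ge\frac\mu p\operatorname{dist}(x)^p\quad\text{for all }x.\tag{3}$$
They also imply $\operatorname{dist}(x_0)^p\le pD_h(x^*,x_0)$. Comparing (3) with Taylor's bound as $\|x\|\to\infty$ gives $\mu s\le1$.

### 2.2 The tensor update

Let $f_{p-1}(\cdot\,;y)$ be the Taylor polynomial of $f$ of degree $p-1$ at $y$. Define
$$G(y)\in\arg\min_x\Big\{f_{p-1}(x;y)+\frac{2}{ps}\|x-y\|^p\Big\},\qquad g(x)=\frac{s}{3^p}\nabla f(x).$$
The following is a version of Lemma 2.2 of Wibisono et al. (2016). A proof is included in Appendix A.1.

**Lemma 1.** *Under (A1), the point $x=G(y)$ satisfies $\langle g(x),y-x\rangle\ge\|g(x)\|^{p/(p-1)}$.*

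### 2.3 Local methods

An oracle is *local* if it gives the same answer at $y$ for any two functions that agree near $y$. An oracle returning all existing derivatives at $y$ is an example. A *local method with $k$ queries* chooses $k$ query points adaptively, possibly at random, and then outputs an arbitrary point $\hat x$. It may depend on $p,s,\mu,h,x_0,k$ and on the value of $D_h(x^*,x_0)$.

## 3 An Optimal Unified Method for Convex and Uniformly Convex Functions

In this section we assume only (A1) and (3), with $0\le\mu s\le1$.

### 3.1 Proposed algorithm: Damped unified tensor method

Set
$$\omega=\frac12\Big(\frac{\mu s}{3^p}\Big)^{1/\nu},\qquad t_k=2+\frac{k}{4\nu},\qquad \tau_k=\omega\coth(\omega t_k),\qquad \eta_k=\frac{\tau_k}{4p}\tanh^{\nu}(\omega t_k).$$
At $\mu=0$ we use the limits $\tau_k=1/t_k$ and $\eta_k=0$.

Start from $x_1=G(x_0)$, $z_1=x_0$ and $r_1=\|g(x_1)\|^{1/(p-1)}$. For $k\ge1$, compute
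$$y_k=x_k+\tau_k(z_k-x_k),\qquad \tilde x_k=G(y_k),\qquad g_k=g(\tilde x_k),$$
and let $x_{k+1}$ be whichever of $x_k,\tilde x_k$ has the smaller function value. Then compare the *effective stepsize* $\lambda_k$ with its *guess* $\ell_k$:
$$\lambda_k=\|g_k\|^{-\frac{p-2}{p-1}},\qquad \ell_k=\big(\tau_k^{3/2}r_k\big)^{-(p-2)}.$$

- If $\lambda_k\ge\ell_k$, take a **full step**:
$$z_{k+1}=(1-\eta_k)\Big(z_k-\frac{\ell_k}{\tau_k}g_k\Big)+\eta_kx_{k+1},\qquad r_{k+1}^2=(1-\eta_k)r_k^2.$$
- If $\lambda_k<\ell_k$, take a **damped step**:
$$z_{k+1}=z_k-\frac{\lambda_k}{\tau_k}g_k,\qquad r_{k+1}^2=(1+\tau_k)r_k^2.$$

If $g(x_1)$ or some $g_k$ vanishes, the method has found a minimizer and stays there. Each iteration makes two queries, at $y_k$ and at $\tilde x_k$.

### 3.2 Convergence analysis

Define
$$F_k=\frac{s}{3^p}\big(f(x_k)-f^*\big),\qquad A_k=\frac{\ell_k}{\tau_k^2}=r_k^{2-p}\tau_k^{-\nu}.$$

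**Theorem 2.** *The energy*
$$\mathcal E_k=\operatorname{dist}(z_k)^2+2A_kF_k+r_k^2$$
*satisfies $\mathcal E_1\le3^\nu\operatorname{dist}(x_0)^2$. A damped step gives $\mathcal E_{k+1}\le\mathcal E_k$, and a full step gives $\mathcal E_{k+1}\le(1-\eta_k/2)\mathcal E_k$.*

The proof is in Appendix A.2. Many full steps make the energy small. Many damped steps make $r_k$ grow, which is possible only if $r_k$, and hence the error, was already small. Appendix A.3 combines these alternatives.

**Corollary 3.** *For every $k\ge1$,*
$$f(x_k)-f^*\le\frac{C}{s\,k^\nu}\exp\!\big(-c(\mu s)^{1/\nu}k\big)\operatorname{dist}(x_0)^p.$$
*Under (A1)–(A3), the same bound holds with $D_h(x^*,x_0)$ in place of $\operatorname{dist}(x_0)^p$.*

**Recovering the convex and first-order cases.** For $\mu=0$, we obtain the rate $k^{-\n u}$ without a line search or an initial stepsize guess. For $p=2$, we have $\lambda_k=\ell_k=1$, so every step is full, and we recover the order of the unified Nesterov method. For $p=3$, the error $k^{-3}$ in (1) becomes $k^{-7/2}$, and the factor $(\mu s)^{1/3}$ becomes $(\mu s)^{2/7}$.

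## 4 A Matching Lower Bound

For $p\ge3$, the usual choice $h\propto\|x\|^p$ makes $f$ strongly convex near any minimizer $x^*\ne0$. Newton's method then converges superlinearly. A sum $\sum_{i=0}^J\|X_i\|^p$ over orthogonal components avoids this, but its modulus of uniform convexity decays like $(J+1)^{1-p/2}$. We need degeneracy at arbitrarily many scales with constants independent of their number.

### 4.1 Proposed distance-generating function

Write $\mathbb R^n=E_0\oplus\dots\oplus E_J$ as an orthogonal sum of nonzero subspaces, and write $x=(X_0,\dots,X_J)$. Put
$$\rho_j=2^{-j}\quad(j\in\mathbb Z),\qquad \mathbb T=\{x:\|X_i\|=\rho_i\text{ for }0\le i\le J\}.$$
Let $\zeta$ be the convolution of $t_+=\max\{t,0\}$ with a fixed smooth even probability density supported in $[-1,1]$. Thus $\zeta$ is smooth and convex, $0\le\zeta'\le1$, and $\zeta(t)=t_+$ for $|t|\ge1$.

For every integer $j\le J$, including negative ones, define
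$$Q_j(x)=\sum_{i<j}\rho_i^2\,\chi(X_i/\rho_i)+\sum_{i\ge j}\|X_i\|^2,\qquad \chi(y)=\frac{(\|y\|^2-1)^2}{\|y\|^2+1},$$
where $i$ ranges over $\{0,\dots,J\}$. The function $Q_j$ is a smooth substitute for the squared distance to $\mathbb T$ at resolution $\rho_j$. For $p\ge3$, set
$$H(x)=\frac92\sum_{i=0}^J\rho_i^{p-2}\|X_i\|^2+\sum_{j\le J}H_j(x),\qquad H_j=\rho_j^p\,\zeta\Big(\frac{Q_j}{\rho_j^2}-10\Big).\tag{4}$$
For $p=2$, omit the second sum.

**Proposition 4.** *The function $H$ is smooth, even and nonnegative. With constants depending only on $p$, it has the following properties.*

1. *Near $\mathbb T$, it equals $\frac92\sum_i\rho_i^{p-2}\|X_i\|^2$.*
2. *$\|\nabla^pH(x)\|\le C$ for all $x$.*
3. *$D_H(y,x)\ge c_0\|y-x\|^p$ for all $x,y$, where $c_0=128^{2-p}/4$.*

The proof is in Appendix B. The terms $H_j$ need not be convex, but the quadratic term absorbs their negative curvature.

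### 4.2 A hidden chain

Now write $x=(x^1,\dots,x^T)\in(\mathbb R^d)^T$, and let
$$\|x\|_{p,2}=\Big(\sum_{i=1}^T\|x^i\|^p\Big)^{1/p}\le\|x\|.$$
Given numbers $\sigma_0>\dots>\sigma_T>0$ and unit vectors $v_i\in\mathbb R^d$, put
$$x^v=(\sigma_iv_i)_{i=1}^T,\qquad \xi_0(x)=\sigma_0,\qquad \xi_i(x)=\langle v_i,x^i\rangle.$$
Given $\gamma>0$ and weights $w_i>0$, define
$$\delta_i=\sigma_{i-1}-\sigma_i-\Big(\gamma\sum_{l=i}^Tw_l\Big)^{\frac1{p-1}},\qquad \phi(x)=\frac1p\sum_{i=1}^T\big(\xi_{i-1}(x)-\xi_i(x)-\delta_i\big)_+^p.\tag{5}$$
Let $\phi^{(i)}$ be the sum of the first $i$ terms of $\phi$. It does not depend on $v_{i+1},\dots,v_T$.

**Lemma 5.** *Suppose that $\delta=\min_i\delta_i>0$. Then $\phi$ is convex and has the following properties.*

1. *$\nabla\phi(x^v)=-\gamma(w_iv_i)_{i=1}^T$.*
2. *If $i\ge1$ and $|\xi_l(x)|<\delta/2$ for all $l\ge i$, then $\phi=\phi^{(i)}$ near $x$.*
3. *$\nabla^{p-1}\phi$ is $2^p(p-1)!$-Lipschitz for each of the norms $\|\cdot\|$ and $\|\cdot\|_{p,2}$. Moreover, $\phi(x)\le(2\|x\|+\sigma_0)^p$, and $\|\nabla^l\phi(x)\|\le C(2\|x\|+\sigma_0)^{p-l}$ for $1\le l<p$.*

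The proof is in Appendix C.1. We place about $(\mu s)^{-1/\nu}$ links in each subspace $E_j$ and arrange that $x^v\in\mathbb T$. Each query then reveals at most one link, and the links in one subspace only halve the remaining distance to the minimizer.

### 4.3 The minimax rate

**Theorem 6.** *Let $s,D>0$, $0\le\mu s\le c$ and $k\ge1$. There are a dimension $n$ and a function $h$ satisfying (A2) with the following property. For every randomized local method with $k$ queries and $x_0=0$, some $f$ satisfies (A1), (A3) and $D_h(x^*,x_0)=D$, and with probability at least $1/2$,*
$$f(\hat x)-f^*\ge\frac{c\,D}{s\,k^\nu}\exp\!\big(-C(\mu s)^{1/\nu}k\big).$$
*For deterministic methods, one can take $n\le3k(k+2)$.*

**Corollary 7.** *Let $\mu s\le c$ and $0<\varepsilon\le cD/s$. Over all dimensions and all instances of (A1)–(A3) with $D_h(x^*,x_0)\le D$, the number of queries needed to reach error $\varepsilon$ is*
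$$\Theta\Big((\mu s)^{-1/\nu}\log\big(1+(\mu D/\varepsilon)^{1/\nu}\big)\Big).$$
*At $\mu=0$, the expression is read as its limit $(D/(s\varepsilon))^{1/\nu}$. The result holds for deterministic methods and for randomized methods with success probability $2/3$.*

The proofs are in Appendices C.2 and C.3.

## 5 Further Exploration: Non-Euclidean Norms

Assumptions (A1)–(A3) make sense for any norm. The improvement from $p$ to $\nu$ does not extend to that generality.

**Theorem 8.** *Let $s>0$, $0\le\mu s\le c$ and $k\ge1$. There are $T$, $d$ and a function $h$ satisfying (A2) on $((\mathbb R^d)^T,\|\cdot\|_{p,2})$ with the following property. For every deterministic local method with $k$ queries and $x_0=0$, some $f$ satisfies (A1) and (A3) in this norm, has $x^*\ne0$, and gives*
$$f(\hat x)-f^*\ge\frac{c}{s\,k^p}\exp\!\big(-C(\mu s)^{1/p}k\big)D_h(x^*,x_0).$$

The proof is in Appendix D.

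## 6 Conclusions

In Euclidean space, the optimal unified theorem of order $p$ has exponent $(3p-2)/2$ in place of $p$, in both its sublinear and its linear regime. One loop with predetermined momentum attains this rate. No local method does better, even with randomization and full knowledge of the distance-generating function. The sharp constants for $p\ge3$, and lower bounds for $\mu s$ close to $1$, remain open.

## Appendix A. Damped Unified Tensor Method

### A.1 Proof of Lemma 1

Let $t=\|x-y\|$. The optimality condition for $x$ and Taylor's bound give
$$\Big\|\nabla f(x)+\frac2st^{p-2}(x-y)\Big\|\le\frac{t^{p-1}}s.$$
Hence $\langle\nabla f(x),y-x\rangle\ge t^p/s$ and $\|\nabla f(x)\|\le3t^{p-1}/s$. After scaling, these read $\langle g(x),y-x\rangle\ge(t/3)^p$ and $\|g(x)\|\le(t/3)^{p-1}$. ∎

### A.2 Proof of Theorem 2

**The coefficients.** We have $\tau_k\le1/t_k+\omega\le1$. The function $t\mapsto\tanh(\omega t)/\omega$ is increasing and $1$-Lipschitz, so
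$$1\le(\tau_k/\tau_{k+1})^\nu\le\Big(1+\frac{\tau_k}{4\nu}\Big)^\nu\le e^{\tau_k/4}.\tag{6}$$
We will also use $1+\tau_k\ge2^{\tau_k}$ and $1-\eta_k\ge e^{-2\eta_k}$.

**The initial energy.** Let $R=\operatorname{dist}(x_0)$, and let $x^*$ be the minimizer nearest to $x_0$. Convexity and Lemma 1 give
$$0\le F_1\le\langle g(x_1),x_0-x^*\rangle-\langle g(x_1),x_0-x_1\rangle\le r_1^{p-1}(R-r_1).$$
Thus $r_1\le R$. Since $1/\tau_1\le t_1\le3$, we also have $A_1F_1\le3^\nu r_1(R-r_1)\le3^\nu R^2/4$. Therefore $\mathcal E_1\le(2+3^\nu/2)R^2\le3^\nu R^2$.

**An inequality for both kinds of step.** Drop the index $k$, and mark index $k+1$ by a prime. Put
$$\theta=\min\{1,\lambda/\ell\},\qquad \alpha=\theta\ell/\tau=\theta A\tau,\qquad \bar z=z-\alpha g.$$
Now let $x^*$ be the minimizer nearest to $z$, and let $\tilde F=s3^{-p}(f(\tilde x)-f^*)$. Lemma 1 says that $\langle g,y-\tilde x\rangle\ge\lambda\|g\|^2$. By convexity,
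$$\begin{aligned}\tilde F&\le(1-\tau)F+\langle g,\tilde x-(1-\tau)x-\tau x^*\rangle\\&\le(1-\tau)F+\tau\langle g,z-x^*\rangle-\lambda\|g\|^2.\end{aligned}$$
Multiply this by $2\theta A$ and add the identity
$$\|\bar z-x^*\|^2=\|z-x^*\|^2-2\alpha\langle g,z-x^*\rangle+\alpha^2\|g\|^2.$$
We have $F'\le\theta\tilde F+(1-\theta)F$ and $\theta A\lambda\ge\theta^2A\ell=\alpha^2$. It follows that
$$\operatorname{dist}(\bar z)^2+2AF'\le\operatorname{dist}(z)^2+2A(1-\theta\tau)F-\alpha^2\|g\|^2.\tag{7}$$

**Damped steps.** Here $p\ge3$ and $z'=\bar z$. The condition $\lambda<\ell$ gives
$$\alpha\|g\|=\|g\|^{1/(p-1)}/\tau>\sqrt\tau\,r.$$
By (6), $A'/A\le e^{\tau/4}(1+\tau)^{-1/2}\le1$. Since $r'^2=r^2+\tau r^2$, inequality (7) yields $\mathcal E'\le\mathcal E$.

**Full steps.** Here $\theta=1$. As $F'\le F$, inequality (7) implies
$$\operatorname{dist}(\bar z)^2+2A(1+\tau)F'\le\operatorname{dist}(z)^2+2AF.\tag{8}$$
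Every $u\ge0$ satisfies $u^2\le r^2/2+2^{p/2-1}r^{2-p}u^p$, as one sees by separating the cases $u^2\le r^2/2$ and $u^2>r^2/2$.

Suppose $\mu>0$, and take $u=\operatorname{dist}(x')$. By (3), $u^p\le pF'/(2\omega)^\nu$. Using $\eta=\frac{\tau}{4p}(\omega/\tau)^\nu$ and $r^{2-p}=A\tau^\nu$, we obtain
$$\eta\operatorname{dist}(x')^2\le\frac\eta2r^2+\frac{\tau}{2^{p+2}}AF'\le\frac\eta2r^2+\frac{\tau}{16}AF'.\tag{9}$$
For $\mu=0$, (9) holds because $\eta=0$.

By (6), $A'\le A(1-\eta)^{1-p/2}e^{\tau/4}$. Also $(1-\eta)^{-p/2}\le e^{p\eta}\le e^{\tau/4}$. Since $17/32<\log2$,
$$A'+\frac{\tau}{32}A\le(1-\eta)Ae^{17\tau/32}\le(1-\eta)A(1+\tau).\tag{10}$$
The function $\operatorname{dist}^2$ is convex and $z'=(1-\eta)\bar z+\eta x'$. Hence (9), (10) and (8) give
$$\mathcal E'\le(1-\eta)\big[\operatorname{dist}(\bar z)^2+2A(1+\tau)F'\big]+\Big(1-\frac\eta2\Big)r^2\le\Big(1-\frac\eta2\Big)\mathcal E.\qquad∎$$

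### A.3 Proof of Corollary 3

We may assume that the method has not stopped at a minimizer. The sequence $F_j$ is nonincreasing, so Theorem 2 gives
$$F_k\le\tfrac12\mathcal E_jr_j^{p-2}\tau_j^\nu,\qquad r_j^2\le\mathcal E_j\le\mathcal E_1\qquad(1\le j\le k).\tag{11}$$
Let $a=\lceil k/2\rceil$ and $S=\sum_{j=a}^{k-1}\eta_j$. Let $U$ be the part of this sum contributed by full steps.

If $U\ge S/4$, then $\mathcal E_k\le e^{-S/8}\mathcal E_1$, and we use (11) with $j=k$.

If $U<S/4$, some step is damped, so $p\ge3$. Since $1+\tau_j\ge e^{\eta_j}$,
$$\mathcal E_1\ge r_k^2\ge r_a^2e^{(S-U)-2U}\ge r_a^2e^{S/4}.$$
We then use (11) with $j=a$. In both cases,
$$F_k\le\tfrac12\mathcal E_1^{p/2}\tau_a^\nu e^{-S/8}.$$

Put $u=\omega k/(8\nu)$. Since $t_a\ge k/(8\nu)$, we have $\tau_a\le8\nu(1+u)/k$. If $u\le1$, the claim follows immediately. If $u>1$, then $k-a\ge k/3$ and
$$S\ge\frac k3\cdot\frac{\omega}{4p}\tanh^{\nu-1}(1)\ge cu.$$
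The claim now follows from $(1+u)^\nu e^{-cu/8}\le Ce^{-cu/16}$. ∎

## Appendix B. Proof of Proposition 4

The case $p=2$ is immediate, so let $p\ge3$. For $j\le0$, the term $H_j$ vanishes on the ball of radius $3\rho_j$. Thus the sum in (4) is locally finite, and $H$ is smooth, even and nonnegative.

We record three properties of $\chi(y)=\|y\|^2-3+4/(1+\|y\|^2)$:
$$(\|y\|-1)^2\le\chi(y)\le2(\|y\|-1)^2,\qquad \nabla^2\chi\succeq-6I,\qquad \|\nabla^l\chi\|\le C\quad(2\le l\le p).$$
The first follows from $1\le(t+1)^2/(t^2+1)\le2$ for $t\ge0$. The other two follow by differentiation. The last constant is independent of the dimension, because $\chi$ is radial and evaluating $\nabla^l\chi(y)$ on $l$ vectors involves a subspace of dimension at most $l+1$.

Let $\Lambda(x)=\big(\sum_i(\|X_i\|-\rho_i)^2\big)^{1/2}$ be the distance to $\mathbb T$. Since $\sum_{i\ge j}\rho_i^2\le4\rho_j^2$, the triangle inequality gives
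$$\Lambda-2\rho_j\le\sqrt{Q_j}\le\sqrt2\,\Lambda+2\rho_j.\tag{12}$$

**Part 1.** If $\Lambda(x)<\rho_J/2$, then $Q_j(x)<9\rho_j^2$ for all $j\le J$. Every $H_j$ therefore vanishes at $x$.

**Part 2.** For $l\ge2$, the norm of a block-diagonal $l$-linear form is at most the largest norm of its blocks, by the Cauchy–Schwarz inequality. Fix $x$ and divide the indices $j$ into three groups.

*Indices with $Q_j<9\rho_j^2$.* These contribute nothing to $\nabla^pH(x)$.

*Indices with $Q_j>11\rho_j^2$.* Here $\nabla^pH_j=\rho_j^{p-2}\nabla^pQ_j$ is block diagonal. Its $i$-th block vanishes for $i\ge j$ and has norm at most $C(\rho_j/\rho_i)^{p-2}$ for $i<j$. Summing a geometric series in each block bounds the total contribution by $C$.

*Indices with $9\rho_j^2\le Q_j\le11\rho_j^2$.* By (12), these satisfy $\Lambda/6\le\rho_j\le\sqrt2\Lambda$, so there are at most four of them. For each,
$$\|\nabla^lQ_j(x)\|\le C\rho_j^{2-l}\qquad(1\le l\le p).$$
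For $l\ge2$, this follows from the block structure. For $l=1$, it follows from $\|\nabla Q_j\|^2\le CQ_j$, which holds because $Q_j$ is nonnegative and has a bounded Hessian. The chain rule now gives $\|\nabla^pH_j(x)\|\le C$.

The quadratic term in (4) has zero $p$-th derivative, so Part 2 follows.

**Part 3.** Let $u=(U_0,\dots,U_J)$. Then
$$\nabla^2Q_j[u,u]\ge2\|u\|^2-8\sum_{i<j}\|U_i\|^2.$$
We have $\zeta''\ge0$, $0\le\zeta'\le1$ and $\sum_{j>i}\rho_j^{p-2}\le\rho_i^{p-2}$. Consequently,
$$\nabla^2H[u,u]\ge\sum_i\rho_i^{p-2}\|U_i\|^2+2\|u\|^2\sum_{j\le J}\rho_j^{p-2}\,\zeta'\Big(\frac{Q_j}{\rho_j^2}-10\Big).\tag{13}$$

Now let $u=y-x\ne0$, and choose $j\in\mathbb Z$ with $\|u\|/128<\rho_j\le\|u\|/64$. Let $\Pi$ be the orthogonal projection onto $\bigoplus_{i\ge j}E_i$.

If $\|\Pi u\|\le\|u\|/2$, the first sum in (13) is at least $\frac34\rho_j^{p-2}\|u\|^2$ at every point.

Otherwise $j\le J$. The set of $t$ with $\|\Pi(x+tu)\|<8\rho_j$ has length at most $16\rho_j/\|\Pi u\|\le1/2$. For every other $t$,
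$$Q_j(x+tu)\ge\|\Pi(x+tu)\|^2\ge64\rho_j^2,$$
and (13) gives $\nabla^2H(x+tu)[u,u]\ge2\rho_j^{p-2}\|u\|^2$. The integral of $1-t$ over a subset of $[0,1]$ of measure at least $1/2$ is at least $1/8$.

In both cases,
$$D_H(y,x)=\int_0^1(1-t)\nabla^2H(x+tu)[u,u]\,dt\ge\tfrac14\rho_j^{p-2}\|u\|^2\ge c_0\|u\|^p.\qquad∎$$

## Appendix C. The Lower Bound

### C.1 Proof of Lemma 5

Each term of $\phi$ is a convex function of an affine function. At $x^v$, the derivative of the $i$-th term with respect to its scalar argument is $\gamma\sum_{l\ge i}w_l$. Subtracting consecutive values proves Part 1.

Under the hypothesis of Part 2, every term with index $l>i$ has a strictly negative argument at $x$. These terms therefore vanish near $x$.

For Part 3, let $B$ be the linear part of the map $x\mapsto(\xi_{i-1}(x)-\xi_i(x))_{i=1}^T$. Then $\|Bu\|_{\ell_p}\le2\|u\|_{p,2}\le2\|u\|$. The vector of positive parts in (5) has $\ell_p$-norm at most $2\|x\|+\sigma_0$. The $(p-1)$-st derivative of $t_+^p/p$ is $(p-1)!\,t_+$. All the stated bounds follow by differentiating term by term and applying Hölder's inequality. ∎

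### C.2 Proof of Theorem 6

**Choice of the chain.** Let $1\le m\le k$ be an integer, to be fixed at the end. Put $J=\lceil k/m\rceil$ and $T=(J+1)m\le3k$. In $(\mathbb R^d)^T$, let $E_j$ consist of the blocks with indices $jm<i\le(j+1)m$. Define $H$ by (4), and set $h=H/(pc_0)$. By Proposition 4, $h$ satisfies (A2).

Let $\sigma_i=\sigma_02^{-i/m}$, normalized by $\sum_{i=1}^m\sigma_i^2=1$. Then $m^{-1/2}\le\sigma_0\le2m^{-1/2}$. For every choice of $v$, we have $x^v\in\mathbb T$ and $\|x^v\|^2\le4/3$. Proposition 4 gives
$$\nabla H(x^v)=(w_iv_i)_{i=1}^T,\qquad w_i=9\rho_j^{p-2}\sigma_i\quad\text{for }jm<i\le(j+1)m.$$
For such an index $i$, the Cauchy–Schwarz inequality and the bound $2^{1/m}-1\ge(\log2)/m$ give, respectively,
$$\sum_{l\ge i}w_l\le9\sqrt m\sum_{j'\ge j}\rho_{j'}^{p-1}\le18\sqrt m\,\rho_j^{p-1},\qquad \sigma_{i-1}-\sigma_i>\frac{\rho_j}{3m^{3/2}}.$$
Since $\nu=\frac32(p-1)+\frac12$, the choice
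$$\gamma=\frac{1}{18\cdot3^{p-1}m^{\nu}}$$
makes every $\delta_i$ in (5) positive. These numbers do not depend on $d$ or $v$. By Lemma 5, the gradient of $\phi+\gamma H$ vanishes at $x^v$.

**Hiding the chain from distant queries.** Define
$$b(x)=9^p(\|x\|-2)_+^p-1,\qquad \Phi=b+\zeta(\phi-b).$$
The map $(\alpha,\beta)\mapsto\beta+\zeta(\alpha-\beta)$ is convex and nondecreasing in each argument. Hence $\Phi$ is convex.

For $\|x\|\le2$, we have $\phi-b\ge1$, so $\Phi=\phi$. For $\|x\|\ge3$, we have $\phi\le(2\|x\|+2)^p\le8^p(\|x\|-2)^p\le b-1$, so $\Phi=b$.

The $l$-th derivative of the norm has size at most $C\|x\|^{1-l}$ for $1\le l\le p$. Thus $\nabla^{p-1}b$ is $C$-Lipschitz. On the ball of radius $4$, the derivatives of $\phi$ and $b$ of orders below $p$ are bounded by $C$ and are $C$-Lipschitz. By the chain rule, $\nabla^{p-1}\Phi$ is $C$-Lipschitz on that ball, and hence globally.

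Since $\gamma\le1$, Proposition 4 shows that $\nabla^{p-1}(\Phi+\gamma H)$ is $C_1$-Lipschitz, with $C_1$ depending only on $p$. Set
$$f=\frac{(p-1)!}{sC_1}(\Phi+\gamma H).$$
This function satisfies (A1), and its minimizer is $x^*=x^v$. Moreover, $f-\mu_mh$ is convex, where
$$\mu_m=\frac{p!\,c_0\gamma}{sC_1}=\frac{c_1}{sm^\nu}$$
and $c_1$ depends only on $p$. Since $H$ is even and nonnegative,
$$0<D_h(x^*,0)\le h(x^*)\le\frac6{pc_0}.$$
The value of $D_h(x^*,0)$ does not depend on $v$.

**What the queries reveal.** Let $f^{(i)}$ be defined like $f$, with $\phi^{(i)}$ in place of $\phi$. Run the method while answering its $i$-th query $y_i$ according to $f^{(i)}$. If these answers lead to a history on which the method is undefined, extend it arbitrarily. Call its output $y_{k+1}$. Then $y_i$ depends only on the random seed and on $v_1,\dots,v_{i-1}$.

Consider the event
$$|\xi_l(y_i)|\le\frac\delta7\|y_i\|\qquad\text{for all }1\le i\le k+1\text{ and }i\le l\le T.\tag{14}$$
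On this event, $f$ and $f^{(i)}$ agree near $y_i$. For $\|y_i\|\le3$, this is Part 2 of Lemma 5. For $\|y_i\|>3$, both versions of $\Phi$ equal $b$ nearby, because $\phi^{(i)}\le\phi$. By induction, the simulated run coincides with the run on $f$, and $\hat x=y_{k+1}$.

For a deterministic method, take $d=k+2$. Choose the vectors $v_l$ in order, each orthogonal to the $l$-th blocks of $y_1,\dots,y_{\min\{l,k+1\}}$. Then (14) holds, and $n=Td\le3k(k+2)$.

For a randomized method, draw the $v_l$ independently and uniformly from the unit sphere. For $l\ge i$, the vector $v_l$ is independent of $y_i$, so $\mathbb E[\xi_l(y_i)^2\mid y_i]\le\|y_i\|^2/d$. By Markov's inequality and a union bound, (14) fails with probability at most $49(k+1)T/(d\delta^2)$. Choose $d$ so that this is at most $1/2$. By averaging, some fixed $v$ makes (14) hold with probability at least $1/2$ over the seed.

**The error.** Assume (14). If $\|\hat x\|>3$, then $\|\hat x-x^*\|\ge1$. Otherwise, every block index $l$ of $E_J$ exceeds $k$, so
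$$|\xi_l(\hat x)|\le\delta/2\le(\sigma_{l-1}-\sigma_l)/2\le\sigma_l/2.$$
In both cases $\|\hat x-x^*\|\ge\rho_J/2$. Uniform convexity gives
$$f(\hat x)-f^*\ge\frac{\mu_m}p\Big(\frac{\rho_J}2\Big)^p\ge\frac{c}{sk^\nu}\,2^{-pk/m}D_h(x^*,0).$$

Assume $\mu s\le c_1$, and let $m$ be the largest integer in $[1,k]$ with $\mu_m\ge\mu$. Then (A3) holds. Either $m=k$, or $\mu s>c_1(2m)^{-\nu}$. In both cases $k/m\le1+C(\mu s)^{1/\nu}k$, which gives the stated bound.

Finally, replacing $f,h$ by $t^pf(\cdot/t),\,t^ph(\cdot/t)$ preserves (A1)–(A3). It multiplies both the error and $D_h(x^*,0)$ by $t^p$, so we can arrange that $D_h(x^*,0)=D$. ∎

### C.3 Proof of Corollary 7

Put $\beta=(\mu s)^{1/\nu}$ and $K=(D/(s\varepsilon))^{1/\nu}$. By Corollary 3, $k$ iterations suffice when $ke^{c\beta k}\ge CK$. By Theorem 6, $k\ge1$ queries do not suffice when $ke^{C\beta k}<cK$. The assumption on $\varepsilon$ ensures that one query does not suffice, so rounding affects only the constants.

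For $\beta=0$, this gives $\Theta(K)$. For $\beta>0$, note that $e^u-1\le ue^u\le e^{2u}-1$ for $u\ge0$. The solution of $ue^u=y$ therefore lies between $\frac12\log(1+y)$ and $\log(1+y)$. Both thresholds for $k$ are thus $\Theta(\beta^{-1}\log(1+\beta K))$. ∎

## Appendix D. Proof of Theorem 8

For an integer $1\le m\le k$, take
$$T=k+m,\quad d=k+2,\quad \sigma_i=2^{-i/m},\quad w_i=\sigma_i^{p-1},\quad \gamma=(2m)^{-p},\quad H(x)=\tfrac1p\|x\|_{p,2}^p.$$
In a Euclidean space, the Bregman divergence of $\frac1p\|\cdot\|^p$ is at least $\frac{2^{2-p}}p\|y-x\|^p$ (Nesterov, 2008, Lemma 4). Summing over blocks shows that $h=2^{p-2}H$ satisfies (A2) for $\|\cdot\|_{p,2}$.

Away from the origin, the $p$-th derivative of $\|\cdot\|^p$ is homogeneous of degree zero and bounded by $C$. Its $(p-1)$-st derivative is continuous at the origin, and hence $C$-Lipschitz. By Hölder's inequality, $\nabla^{p-1}H$ is $C$-Lipschitz for $\|\cdot\|_{p,2}$.

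We have $\nabla H(x^v)=(w_iv_i)_i$, together with
$$\sum_{l\ge i}w_l\le2m\,\sigma_i^{p-1},\qquad \sigma_{i-1}-\sigma_i>\frac{\sigma_i}{2m}.$$
Thus every $\delta_i$ is positive, and Lemma 5 applies. For a suitable $c$, the function $f=\frac cs(\phi+\gamma H)$ satisfies (A1) and has minimizer $x^*=x^v$. Moreover, $f-\mu_mh$ is convex with $\mu_m=c_2/(sm^p)$, where $c_2$ depends only on $p$. Also $D_h(x^*,0)\le Cm$.

Choose the $v_l$ by orthogonality as in Appendix C.2. Then $\xi_l(y_i)=0$ for $l\ge i$, whatever the size of $y_i$. Hence the simulated run is the true run, and $\xi_l(\hat x)=0$ for $l>k$. Therefore
$$f(\hat x)-f^*\ge\frac{\mu_m}p\sum_{l=k+1}^{k+m}\sigma_l^p\ge\frac c{sk^p}\,2^{-pk/m}D_h(x^*,0).$$
For $\mu s\le c_2$, take the largest $m\le k$ with $\mu_m\ge\mu$. Then (A3) holds and $k/m\le1+C(\mu s)^{1/p}k$. ∎
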